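# Sharpness of Leave One Out Bounds for Distributed Regression with Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave one out analysis bounds the error of kernel ridge regression without any capacity condition. With $n$ observations and regularization parameter $\lambda$, the bounds carry the factor $(1+t)^2$, where $t=1/(n\lambda)$. Sun and Wu carried this factor over to distributed regression with imperfect kernels. Their argument never uses that the response is a scalar, and we show that in this generality the square cannot be removed. We determine, up to absolute constants, the worst case error of distributed kernel ridge regression with vector valued responses. For $\lambda\ge n^{-2}$, four of the five terms in the bound of Sun and Wu are attained, and the fifth is too large by exactly the number of machines. The examples are electrical networks whose edges are switched on by the inputs. They also apply to bias correction and gradient descent, and they show that minimum norm interpolation of noise free data has worst case error $\frac14+O(1/n)$. Finally, we show that the second factor $t$ requires exponentially many outputs.

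## 1 Introduction

In divide and conquer regression, $N$ observations are split among $m$ machines, each machine fits a model to its $n=N/m$ observations, and the models are averaged. The regularization parameter is chosen for the whole data set, so each local problem is underregularized. The amount of underregularization is measured by $t=1/(n\lambda)$.

Sun and Wu [11] studied this method for kernel ridge regression (KRR) with imperfect kernels, that is, under a source condition with exponent $r\le\frac12$. By a leave one out analysis they bounded the expected squared error by a multiple of
$$\frac{m\sigma^2}{N^2\lambda^2}+\frac{\sigma^2}{N\lambda}+\lambda^{2r}\Big(1+\frac{m}{N\lambda}+\frac{m^2}{N^2\lambda^2}\Big).\tag{1}$$
The two terms quadratic in $t$ arise because a leave one out residual is at most $1+t$ times a training residual. One may suspect this step of being wasteful, since stopping at a random sample size needs only one factor $1+t$ [4].

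Our goal is to decide how far (1) can be improved. Its proof applies word for word to responses with any number $d$ of coordinates, and the answer depends on $d$. We make three contributions.

- First, we construct examples that attain the square, and we find the exact order of the worst case error when $d$ is unrestricted.
- Second, we show that the same examples apply to bias corrected KRR (BCKRR), gradient descent and interpolation. In particular, minimum norm interpolation is not uniformly consistent, even with a perfect kernel and no noise.
- Third, we show that with $d$ outputs the second factor $t$ can be replaced by a logarithm of $dt$. The resulting bound is sharp outside one window of values of $d$, where a gap of order at most $\log\log d$ remains.

Section 2 states the results and compares them with earlier work. Section 3 collects preliminary lemmas. Upper bounds are proved in Section 4 and lower bounds in Section 5. Section 6 concludes.

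## 2 Problem setting and main results

Let $\mathcal Y$ be a separable Hilbert space of dimension $d\le\infty$, let $\rho$ be a probability measure on $\mathcal X\times\mathcal Y$, and let $f^*(x)=\mathbf E[y|x]$. We write $\|\cdot\|_\rho$ for the $L^2$ norm.

A kernel is given by a separable Hilbert space $\mathcal H$ and a measurable family of operators $K_x:\mathcal Y\to\mathcal H$ with $\|K_x\|\le1$. Each $f\in\mathcal H$ defines the function $f(x)=K_x^*f$. These functions form the reproducing kernel Hilbert space of $K(x,x')=K_x^*K_{x'}$; see [8]. Let $L=\mathbf E[K_xK_x^*]$, and let $L_K$ be the integral operator on $L^2$. For $d=1$ this is the setting of [11] with $\kappa=1$.

**Assumption 1.** $\mathbf E\|y-f^*(x)\|^2\le\sigma^2$.

**Assumption 2.** $f^*=L_K^ru^*$ with $\|u^*\|_\rho\le1$ and $0<r\le1$.

For $f^*\in\mathcal H$, Assumption 2 reads
$$\langle f^*,L^{1-2r}f^*\rangle\le1,\tag{2}$$
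where powers of $L$ are taken on $(\ker L)^\perp$.

Put $\gamma=n\lambda=1/t$. For a sample $D$ of any size define
$$S_D=\sum_{(x,y)\in D}K_xK_x^*,\qquad R_D=(S_D+\gamma)^{-1},\qquad f_D=R_D\sum_{(x,y)\in D}K_xy.$$
When $|D|=n$, this is KRR with parameter $\lambda$. The symbols $\lesssim,\gtrsim,\asymp$ and the letters $c,C$ refer to positive absolute constants.

### 2.1 Distributed kernel ridge regression

Let $\bar f=\frac1m\sum_\ell f_{D_\ell}$, where $D_1,\dots,D_m$ are independent samples of size $n$. Let $\mathcal R_d$ be the supremum of $\mathbf E\|\bar f-f^*\|_\rho^2$ over all kernels and distributions with $d$ outputs that satisfy Assumptions 1 and 2. Set
$$\mu=\lambda+\frac1n,\qquad \nu=1+\min\{t,n\},\qquad a=\begin{cases}\mu\lambda^{2r-1},&r\le\frac12,\\ \mu^{2r},&r>\frac12.\end{cases}$$

**Theorem 1.** *For all $n,m\ge1$, $\sigma\ge0$ and $0<\lambda\le1$,*
$$\mathcal R_\infty\asymp a+\frac{\nu}{m}\,(a+t\sigma^2).$$
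*In particular, if $r\le\frac12$ and $\lambda\ge n^{-2}$, then*
$$\mathcal R_\infty\asymp\frac{m\sigma^2}{N^2\lambda^2}+\frac{\sigma^2}{N\lambda}+\lambda^{2r}\Big(1+\frac{m}{N\lambda}+\frac{m}{N^2\lambda^2}\Big).$$

Thus, in this range, the only improvement of (1) that is valid for every $d$ is to replace $m^2$ by $m$. To describe finite $d$, put
$$\Lambda_d=\min\{\nu,\log(ed\nu)\},\qquad \Lambda_d^-=\begin{cases}\Lambda_d/\log(e\nu),&\text{if }\sqrt t<\log d<\nu\log(e\nu),\\ \Lambda_d,&\text{otherwise.}\end{cases}$$
Note that $\Lambda_\infty=\Lambda_\infty^-=\nu$.

**Theorem 2.** *For the same parameters and every $d<\infty$,*
$$a+\frac{\Lambda_d^-}{m}(a+t\sigma^2)\ \lesssim\ \mathcal R_d\ \lesssim\ a+\frac{\Lambda_d}{m}(a+t\sigma^2).$$

So for a fixed number of outputs, including $d=1$, the quadratic terms of (1) are not attained as $\nu\to\infty$. By Theorem 1, any proof of this must use the dimension of the response.

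### 2.2 Bias correction and other spectral algorithms

Call $\varphi:[0,n]\to[0,1]$ a *filter of scale $t$* if $\varphi(0)=1$ and $w\varphi(w)^2\le1/t$ for all $w$. On noise free data with $f^*\in\mathcal H$, each of the following algorithms has error $-\varphi(S_D)f^*$ for such a filter.

| Algorithm | $\varphi(w)$ | Scale |
|---|---|---|
| KRR | $(1+tw)^{-1}$ | $t=1/(n\lambda)$ |
| BCKRR | $(1+tw)^{-2}$ | $t=1/(n\lambda)$ |
| $T$ gradient steps of size $\eta\le1$ from zero | $(1-\eta w/n)^T$ | $t=\eta T/n$ |
| Minimum norm interpolation | $\mathbf 1_{\{w=0\}}$ | every $t$ |

**Theorem 3.** *For all $n\ge1$, $t>0$ and $d\le\infty$, there are a kernel with $d$ outputs on a finite set, an input distribution and a unit vector $v\in\mathcal H$ with the following property. With probability at least $c$, a sample $D$ of size $n$ satisfies*
$$\|\varphi(S_D)v\|_\rho^2\ge c\,\Lambda_d^-/n\quad\text{for every filter }\varphi\text{ of scale }t.$$

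**Corollary 4.** *For noise free data with $\|f^*\|\le1$, the worst case expected squared error of minimum norm interpolation is of order $\min\{1,\log(edn)/n\}$. For $d=\infty$ it lies between $\frac14$ and $\frac14+\frac2n$.*

### 2.3 Comparison with literature

Bounds with the factor $(1+t)^2$ go back to Zhang [14]. The same square appears in the bias term of Mourtada and Rosasco [9]. Lin and Cevher [6] treat distributed spectral algorithms by operator concentration. Their bounds use a reference parameter $\tilde\lambda\ge1/n$ and pay $(\tilde\lambda/\lambda)^2$ below it. For $d=1$ and $t\le1$, our upper bounds essentially agree with those of [6, 11] up to logarithms. Our concern is $t\gg1$.

Jun, Cutkosky and Orabona [4] obtain the factor $1+t$ for a truncated estimator trained on a subsample of random size. Liang and Recht [5] use a related online argument for interpolation. Theorems 1 and 2 show how much larger the error can be at one prescribed sample size.

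The closest lower bound we know is due to Vaškevičius and Zhivotovskiy [12, Proposition 2.3]. By a coupon collector argument, they show that *some* norm constrained least squares solution has noise free error of order at least $(\log n)/n$. Example 3 below uses the same probabilistic idea. That empirical risk minimization can fail in exponentially large dimension was shown in [10]. In Corollary 4, the estimator that fails is the minimum norm solution of a consistent linear system.

For realizable smooth convex problems, stability bounds the error of gradient descent by $O(1/(\eta T)+\eta T/n^2)$. Zhang, Teng and Zhang [13] conjectured that this is loose for $\eta T\gg n$. Theorem 3 gives the lower bound $c\min\{\eta T/n^2,1\}$, already for quadratic losses.

## 3 Preliminaries

For an observation $Z=(x,y)$, write $\Delta_D(Z)=y-f_D(x)$.

**Lemma 5.** *If $D'$ is obtained from $D$ by adding a set $J$ of observations, then*
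$$f_{D'}-f_D=R_D\sum_{Z\in J}K_x\Delta_{D'}(Z)=R_{D'}\sum_{Z\in J}K_x\Delta_D(Z),$$
$$\sum_{Z\in J}\|\Delta_D(Z)\|^2\le(1+|J|t)^2\sum_{Z\in J}\|\Delta_{D'}(Z)\|^2.$$

*Proof.* Subtracting the normal equations gives the identities. Evaluate the first at the inputs of $J$. It gives $\Delta_D=(I+X^*R_DX)\Delta_{D'}$ on $J$, where $X=(K_x)_{Z\in J}$. Finally, $\|X^*R_DX\|\le|J|t$. ∎

**Lemma 6.** *If $|D|=n$, then $\mathbf E[\gamma R_D]\preceq\mu(L+\mu)^{-1}$.*

*Proof.* We use a one step recursion of the kind familiar from randomly pivoted Cholesky [2]. Let $P_j\preceq I$ be $\gamma R$ for the first $j$ observations, and let $M_j=\mathbf EP_j$. With $X=K_{x_{j+1}}$,
$$P_{j+1}=P_j-P_jX(\gamma+X^*P_jX)^{-1}X^*P_j\preceq P_j-\frac{P_jXX^*P_j}{1+\gamma}.$$
Put $L'=L/(1+\gamma)$. Jensen's inequality gives
$$M_{j+1}\preceq M_j-M_jL'M_j\preceq(M_j^{-1}+L')^{-1}.$$
Hence $M_n^{-1}\succeq I+nL'=I+L/\mu$. ∎

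For a fixed $f\in\mathcal H$ define
$$Q(f)=\mathbf E\|y-f(x)\|^2+\lambda\mu\langle f,(L+\mu)^{-1}f\rangle,$$
$$W_D=\sum_{(x,y)\in D}\|y-f(x)\|^2+\gamma^2\langle f,R_Df\rangle.$$

**Lemma 7.** *Let $\psi_D=f_D-f$. Then*
$$\langle\psi_D,(S_D+\gamma)\psi_D\rangle\le2W_D,\qquad \sum_{Z\in D}\|\Delta_D(Z)\|^2\le6W_D.$$
*If $|D|\ge n$, then $\mathbf EW_D\le|D|\,Q(f)$.*

*Proof.* We have $\psi_D=R_D\big(\sum K_x(y-f(x))-\gamma f\big)$, and the operator $R_D^{1/2}(K_x)_{Z\in D}$ is a contraction. This gives the first bound. The second follows from $\Delta_D(Z)=y-f(x)-\psi_D(x)$. The last follows from Lemma 6, since $R_D$ decreases when observations are added. ∎

By independence of the machines, with $|D|=n$,
$$\mathbf E\|\bar f-f^*\|_\rho^2=\Big(1-\frac1m\Big)\|\mathbf Ef_D-f^*\|_\rho^2+\frac1m\mathbf E\|f_D-f^*\|_\rho^2.\tag{3}$$
This lies between the maximum and the sum of the squared bias $\|\mathbf Ef_D-f^*\|_\rho^2$ and $\frac1m\mathbf E\|f_D-f^*\|_\rho^2$.

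## 4 Error bounds for KRR and distributed KRR

The main result of this section concerns a single data set.

**Theorem 8.** *For $|D|=n$ and every $f\in\mathcal H$,*
$$\|\mathbf Ef_D-f\|_\rho^2\le2(1+t)Q(f),\qquad \mathbf E\|f_D-f\|_\rho^2\lesssim(1+t)\Lambda_d\,Q(f).$$

*Proof of the upper bounds in Theorems 1 and 2.* As in [11], we use that $f_D$ is linear in the responses. It is the sum of the estimator for noise free responses and the estimator for pure noise. The latter has mean zero given the inputs.

Consider noise free responses. If $r\le\frac12$, let $f$ minimize $\|f-f^*\|_\rho^2+\lambda\|f\|^2$. The minimum is $\lambda\|(L_K+\lambda)^{-1/2}f^*\|_\rho^2\le\lambda^{2r}$, so $Q(f)\le\lambda^{2r}$. If $r>\frac12$, take $f=f^*=L^{r-1/2}h$ with $\|h\|\le1$. Then $Q(f)\le\lambda\mu^{2r-1}$.

In both cases $(1+t)Q(f)\le a$. So the squared bias is $\lesssim a$ and the noise free error is $\lesssim\Lambda_da$.

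Now consider pure noise. If $t\ge1$, Theorem 8 with $f=0$ bounds the error by $C\Lambda_dt\sigma^2$. If $t\le1$, add one observation $Z_0$. The training error never exceeds that of the zero function, so Lemma 5 and exchangeability give
$$\mathbf E\|f_D\|_\rho^2=\mathbf E\|\Delta_D(Z_0)\|^2-\mathbf E\|y\|^2\le\big((1+t)^2-1\big)\sigma^2\le3t\sigma^2.$$
Now apply (3). ∎

*Proof of Theorem 8, first part.* Write $Q=Q(f)$. For a unit vector $h$, the Cauchy–Schwarz inequality and Lemmas 6 and 7 give
$$\langle L^{1/2}h,\mathbf E\psi_D\rangle^2\le\mathbf E\langle L^{1/2}h,R_DL^{1/2}h\rangle\cdot2\mathbf EW_D\le\frac\mu\gamma\,2nQ=2(1+t)Q.$$
This is the bias bound.

Lemmas 5 and 7 and exchangeability give $\mathbf E\|\Delta_D(Z_0)\|^2\le6(1+t)^2Q$. Hence $\mathbf E\|\psi_D\|_\rho^2\lesssim(1+t)^2Q$. Also,
$$\|\psi_D\|_\rho^2\le\|\psi_D\|^2\le2tW_D,\tag{4}$$
and the right side has mean at most $2tnQ$. This proves the second bound with $\nu$ in place of $\Lambda_d$, which is all that Theorem 1 needs. ∎

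### 4.1 Leave many out analysis for finitely many outputs

It remains to prove the bound with $\log(ed\nu)$ in place of $\Lambda_d$, for $d<\infty$. Fix
$$k=\lceil28\log(ed\nu)\rceil,\qquad s=16e^5k.$$
Let $D=\{Z_1,\dots,Z_n\}$, and let $Z_0,Z_{n+1},\dots,Z_{n+k}$ be further independent observations. Put
$$B=s(nL+s)^{-1},\qquad z_i=B^{1/2}K_{x_i},\qquad \widetilde S=sB+\sum_{i=1}^nz_iz_i^*.$$
Then $\|z_i\|\le1$, $n\mathbf E[z_iz_i^*]=s(I-B)$ and $\widetilde S=B^{1/2}(S_D+s)B^{1/2}$.

Since $\mathbf E\widetilde S=sI$, small eigenvalues of $\widetilde S$ correspond to undersampled directions. The next lemma shows that a stable quantity cannot concentrate on them. It holds for any $n,k\ge1$.

**Lemma 9.** *Let $D'$ consist of all $n+k+1$ observations. Let $q_l=q(D',Z_l)\ge0$, where $q$ does not depend on the order of $D'$. If $F=F(Z_0,\dots,Z_n)$ satisfies*
$$0\le F\le q_0+q_{n+1}+\dots+q_{n+k},$$
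*then*
$$n\mathbf E\big[\|e^{-\widetilde S}z_0\|_{\rm HS}^2F\big]\lesssim d^2ke^{-k}\,\mathbf E\sum_{l=0}^{n+k}q_l.$$

*Proof.* **Step 1: a random product.** Give each observation an independent Poisson clock of rate one on $[0,2]$. Call $i$ *simple* if its clock rings exactly once, and denote that time by $\tau_i$.

For a set $U$ of observations, let $\Pi_U(\tau,\tau')$ be the following evolution over the open interval $(\tau,\tau')$. A vector follows $\dot u=-sBu$, and it is multiplied by $I-z_jz_j^*$ whenever some $j\in U$ rings. Given the data, $\Pi_D(\tau,\tau+1)$ has mean $e^{-\widetilde S}$. Each ring satisfies
$$\|(I-z_jz_j^*)u\|^2\le\|u\|^2-\|z_j^*u\|^2.\tag{5}$$

Fix a unit vector $b\in\mathcal Y$ and put $u_\tau=\Pi_D(\tau_0,\tau)z_0b$. Let $G$ be the event that $0$ is simple, $\tau_0\le1$ and $\|u_{\tau_0+1}\|^2\ge e^{-k}$. The first two conditions have probability $e^{-2}$. By Jensen's inequality,
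$$\|e^{-\widetilde S}z_0b\|^2\le e^{-k}+e^2\,\mathbf P(G\mid\text{data}).\tag{6}$$
Let $\hat u=u/\|u\|$. Tracking $\log\|u_\tau\|^2$ with (5) shows that on $G$
$$2s\int_{\tau_0}^{\tau_0+1}\langle\hat u_\tau,B\hat u_\tau\rangle\,d\tau+\sum_{\text{rings }(j,\tau)}\|z_j^*\hat u_\tau\|^2\le k,\tag{7}$$
where the sum is over the rings of $D$ in this time interval.

**Step 2: adding $k$ observations.** Let $J_0=\{n+1,\dots,n+k\}$. For $j\in J_0$, put $p_j=\|z_j^*\hat u_{\tau_j}\|^2$ if $j$ is simple and $\tau_j\in(\tau_0,\tau_0+1)$, and $p_j=0$ otherwise. These observations do not act on $u$.

Given $Z_0,\dots,Z_n$ and their clocks, the $p_j$ are independent. On $G$, by (7), their conditional means satisfy
$$n\mathbf Ep_j=e^{-2}\int_{\tau_0}^{\tau_0+1}s\big(1-\langle\hat u_\tau,B\hat u_\tau\rangle\big)\,d\tau\ge\frac{s}{2e^2}.$$

Put $w(0,J_0)=\mathbf 1_G\prod_{j\in J_0}p_j$. By relabelling, define $w(i,J)$ for every index $i$ and every $k$-set $J\not\ni i$. There are at least $n^{k+1}/k!$ such pairs. Exchangeability therefore gives
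$$n\mathbf E[\mathbf 1_GF]\le\Big(\frac{2e^2}{s}\Big)^kk!\ \mathbf E\sum_lq_l\sum_{(i,J):\,l\in J\cup\{i\}}w(i,J).\tag{8}$$
We now fix $D'$ and all clocks, and bound the inner sum.

**Step 3: the terms with $i=l$.** Start at $z_ib$ at time $\tau_i$ and run the evolution for unit time, using all other observations. Whenever a simple $j$ rings, compute $p_j=\|z_j^*\hat u\|^2$ from the current vector, with $p_j=0$ if $u=0$. Skip this ring with probability $p_j/(1+p_j)$.

The skipped set equals $J$ with probability $\prod_{j\in J}p_j\big/\prod_j(1+p_j)$, where the denominator runs over the simple observations that ring. If $w(i,J)>0$, the numerator is $w(i,J)$, and by (7) the denominator is at most $2^ke^k$. These probabilities sum to at most one, so
$$\sum_Jw(i,J)\le(2e)^k.\tag{9}$$

**Step 4: the terms with $l\in J$.** For simple $i,j$ with $\tau_i<\tau_j$, let
$$\Gamma_{ji}=z_j^*\,\Pi_{D'}(\tau_i,\tau_j)\,z_i.$$
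At each ring of $J$, write $I=(I-z_jz_j^*)+z_jz_j^*$. This expands $z_l^*\Pi_{D'\setminus J}(\tau_i,\tau_l)z_i$ into at most $2^k$ products $\Gamma_{lj_h}\cdots\Gamma_{j_1i}$ along time ordered chains with at most $k$ steps.

Let $\kappa_{li}$ be the sum of the squared Hilbert–Schmidt norms of these products over all such chains of simple observations in $D'$. It does not depend on $J$. Whenever $w(i,J)>0$, the factor $p_l$ in $w(i,J)$ satisfies $p_l\le e^k2^k\kappa_{li}$.

Applying (5) to the adjoint evolution shows that, for every Hilbert–Schmidt operator $Y$,
$$\sum_{i\text{ simple},\ \tau_i<\tau}\|Y\Pi_{D'}(\tau_i,\tau)z_i\|_{\rm HS}^2\le\|Y\|_{\rm HS}^2.$$
Sum over the earliest point of a chain, then over the next, and so on. Chains of each length contribute at most $\|z_l\|_{\rm HS}^2\le d$. Hence $\sum_i\kappa_{li}\le kd$.

For fixed $i$, the remaining factors of $w(i,J)$ sum to at most $(2e)^k$, by Step 3 applied to $D'$ with $l$ removed. Together with (9), this bounds the inner sum in (8) by
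$$(2e)^k+kd(2e)^{2k}\le d(8e^2)^k.$$

By the choice of $s$, we obtain $n\mathbf E[\mathbf 1_GF]\le de^{-k}\,\mathbf E\sum_lq_l$. Exchangeability also gives $n\mathbf EF\le(k+1)\mathbf E\sum_lq_l$. Insert both bounds in (6) and sum over an orthonormal basis of vectors $b$. ∎

*Proof of Theorem 8, second part.* It suffices to show $\mathbf E\|\psi_D\|_\rho^2\lesssim(1+st)Q$.

**Case $t\le n$.** Let $\phi=B^{-1/2}\psi_D$. Let $\phi^+$ and $\widetilde S^+=\widetilde S+z_0z_0^*$ be the corresponding objects for $D^+=D\cup\{Z_0\}$. Then $n\|\psi_D\|_\rho^2\le s\|\phi\|^2$. By Lemma 7,
$$V:=\mathbf E\langle\phi,\widetilde S\phi\rangle+\mathbf E\langle\phi^+,\widetilde S^+\phi^+\rangle\lesssim(1+st)nQ.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$. Let $g(w)=\chi(4w/k)$ and $\xi=g(\widetilde S)\phi$. Since $(1-g(w))^2\lesssim w/k$ for $w\ge0$, we have $s\mathbf E\|\phi-\xi\|^2\lesssim V$. Moreover,
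$$s\mathbf E\|\xi\|^2=s\mathbf E\langle\xi,B\xi\rangle+n\mathbf E\|z_0^*\xi\|^2\le V+n\mathbf E\|z_0^*\xi\|^2.$$
With $\delta=f_D-f_{D^+}$, write $z_0^*\xi=I_1+I_2+I_3$, where
$$I_1=z_0^*g(\widetilde S^+)\phi^+,\quad I_2=z_0^*\big(g(\widetilde S)-g(\widetilde S^+)\big)\phi^+,\quad I_3=z_0^*g(\widetilde S)B^{-1/2}\delta.$$

For every complex function $h$ with $|h|\le1$, exchangeability gives
$$n\mathbf E\|z_0^*h(\widetilde S^+)\phi^+\|^2\le V.$$
This bounds $I_1$. For $I_2$, write $g(w)=\int\hat g(\tau)e^{\mathrm i\tau w}d\tau$, where $\int|\tau\hat g(\tau)|\,d\tau\lesssim1$. Duhamel's formula gives
$$\|I_2\|\le\int|\tau\hat g(\tau)|\int_0^1\|z_0^*e^{\mathrm i\theta\tau\widetilde S^+}\phi^+\|\,d\theta\,d\tau.$$
By Minkowski's inequality, $n\mathbf E\|I_2\|^2\lesssim V$.

For $I_3$, put $\Delta=\Delta_D(Z_0)$. Lemma 5 gives $\delta=-R_{D^+}K_{x_0}\Delta$, so $\langle\delta,(S_D+\gamma)\delta\rangle\le\|\Delta\|^2$. Since $\|\widetilde S^{-1/2}z_0\|^2\le1/s$,
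$$\|I_3\|\le s^{-1/2}\langle\delta,(S_D+s)\delta\rangle^{1/2}\le\sqrt{1+t}\,\|\Delta\|.$$
Since $g(w)\le e^{k/4-w}$ for $w\ge0$, we also have
$$\|I_3\|\le e^{k/4}\|e^{-\widetilde S}z_0\|_{\rm HS}\,\|B^{-1/2}\delta\|.$$
We multiply these two bounds and estimate the factors separately.

Apply Lemma 9 with $F=\|\Delta\|^2$ and $q_l=(1+(k+1)t)^2\|\Delta_{D'}(Z_l)\|^2$. Its hypothesis is Lemma 5. With Lemma 7 it yields
$$n\mathbf E\big[\|e^{-\widetilde S}z_0\|_{\rm HS}^2\|\Delta\|^2\big]\lesssim d^2k^4e^{-k}(1+t)^2nQ.\tag{10}$$

Next, $\|B^{-1/2}\delta\|^2\le t\|\Delta\|^2+n\|\delta\|_\rho^2$. Let $D''=D^+\cup\{Z_{n+1}\}$ and $H_{ij}=K_{x_i}^*R_{D''}K_{x_j}$. The block matrix $H$ is a self-adjoint contraction, so $\sum_j\|H_{ij}\|_{\rm HS}^2\le d$. The resolvent identity gives
$$\|\delta(x_{n+1})\|\le(1+t)\|H_{n+1,0}\|\,\|\Delta\|.$$
By Lemma 5 and exchangeability,
$$n^2\mathbf E\|\delta\|_\rho^2\lesssim(1+t)^4\,\mathbf E\sum_{i\ne j}\|H_{ij}\|_{\rm HS}^2\|\Delta_{D''}(Z_i)\|^2.$$
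Lemma 7 now gives
$$n\mathbf E\|B^{-1/2}\delta\|^2\lesssim d(1+t)^4nQ.\tag{11}$$

By (10), (11) and the Cauchy–Schwarz inequality,
$$n\mathbf E\|I_3\|^2\lesssim d^{3/2}(1+t)^{7/2}k^2e^{-k/4}\,nQ\lesssim nQ.$$
The last step uses $\nu=1+t$ and the choice of $k$. This completes the first case.

**Case $t>n$.** The first part of the proof covers $n=1$, so let $n\ge2$. The operator $sI-\widetilde S$ is compact. So if $\widetilde S\succeq k/4$ fails, there is a unit eigenvector $u$ with eigenvalue below $k/4$. Averaging over $Z_0$ alone,
$$n\mathbf E_0\|e^{-\widetilde S}z_0\|_{\rm HS}^2\ge e^{-k/2}\big(s-s\langle u,Bu\rangle\big)\ge e^{-k/2}.$$
By Lemma 9 with $F=q=1$, this event has probability $\lesssim d^2k^2ne^{-k/2}\lesssim n^{-2}$. Outside it, $nL\preceq(4s/k)(S_D+s)$.

Apply this to samples of size $n-1$. Let $E$ be the event that $(n-1)L\preceq(4s/k)(S_D+s)$ fails. For each $i$, it is contained in an event that is independent of $Z_i$ and has probability $\lesssim n^{-2}$. Since $\lambda\|f\|^2\le(n+1)Q$, inequality (4) gives
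$$\mathbf E\big[\mathbf 1_E\|\psi_D\|_\rho^2\big]\lesssim tn^{-2}\big(n\mathbf E\|y-f(x)\|^2+n\lambda\|f\|^2\big)\lesssim tQ.$$
By Lemma 7, the complement of $E$ contributes $\lesssim(1+st)Q$. ∎

## 5 Lower bounds for KRR and distributed KRR

We first deduce the lower bounds in Theorems 1 and 2 from Theorem 3, which is proved in Section 5.1. By (3), each term may be obtained from a separate example. Examples with fewer than $d$ outputs are padded with zeros. Any unassigned probability goes to an input with $K_x=0$ and $y=0$.

*Proof of the lower bounds in Theorems 1 and 2.*

**Case $t\le1$.** Here $\Lambda_d\le2$ and $a\le4\lambda^{2r}$. Let $\mathcal H=\mathbb R$ and $f^*=\lambda^{r-1/2}$. Use one input with $K_x=1$, probability $\lambda$ and noise variance $\sigma^2/\lambda$. Let $j$ be the number of times it is observed.

By Jensen's inequality, the squared bias is $\lambda^{2r}\big(\mathbf E\frac{\gamma}{j+\gamma}\big)^2\ge\lambda^{2r}/4$. The noise contributes
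$$\sigma^2\,\mathbf E\frac{j}{(j+\gamma)^2}=\sigma^2\gamma\,\mathbf E\frac1{(1+j'+\gamma)^2}\ge\frac{\sigma^2\gamma}{(1+2\gamma)^2}\ge\frac{t\sigma^2}9,$$
where $j'\sim\mathrm{Bin}(n-1,\lambda)$.

**Case $t>1$, the terms containing $a$ for $r>\frac12$.** Take the example of Theorem 3. Mix in, with probability $\frac1{2n}$, an input $x_*$ with $f(x_*)=\langle v,f\rangle$. Then $L\succeq\frac1{2n}v\otimes v$, so $\langle v,L^{-1}v\rangle\le2n$. By Hölder's inequality, $f^*=(2n)^{1/2-r}v$ satisfies (2).

The input $x_*$ is unobserved with probability at least $\frac12$. So the expected error is $\gtrsim n^{1-2r}\Lambda_d^-/n\asymp\Lambda_d^-a$. If $x_*$ is instead the only nonzero input, the error at $x_*$ has constant sign, and the squared bias is at least $\frac14(2n)^{-2r}\asymp a$.

**Case $t>1$, the remaining terms.** Start from any example $(\mathcal H_0,\rho_0,v)$ with all responses zero. Add a unit vector $v'\perp\mathcal H_0$. Mix in, with probability $\frac1{2n}$, an input $x_*$ with
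$$f(x_*)=\langle w,f\rangle,\qquad w=\sqrt{\gamma/2}\,(v+v').$$
We use two choices of its response $y_*$:

- $y_*=\pm\sigma\sqrt{2n}$ with a fair sign. Then $f^*=0$ and Assumption 1 holds.
- For $r\le\frac12$, $y_*=\lambda^r\sqrt{n/2}$. This is noise free with $f^*=\lambda^{r-1/2}v'$. By Hölder's inequality, the left side of (2) is at most $\|f^*\|_\rho^{2-4r}\|f^*\|^{4r}\le1$.

Let $D_0$ consist of the observations at inputs other than $x_*$. If $x_*$ is observed $j$ times with response $y_*$, then
$$f_D=\frac{jy_*R_{D_0}w}{1+j\langle w,R_{D_0}w\rangle},\qquad\langle w,R_{D_0}w\rangle\le1.\tag{12}$$
For $j=1$ this gives
$$\|f_D-f^*\|_\rho^2\ge\tfrac1{16}\,y_*^2\,t\,\|\gamma R_{D_0}v\|_{\rho_0}^2,$$
and $\mathbf P(j=1)\ge\frac14$. For $n\ge2$, take the example of Theorem 3 for sample size $n-1$ and the same $t$. This lowers $\Lambda_d^-$ by at most a factor of two. The two choices of $y_*$ give expected errors $\gtrsim\Lambda_d^-t\sigma^2$ and $\gtrsim\Lambda_d^-t\lambda^{2r}\asymp\Lambda_d^-a$.

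Finally, let the only nonzero input besides $x_*$ be $x_\circ$, with $f(x_\circ)=\langle v,f\rangle$ and probability $\frac1{2n}$. With probability at least $\frac1{2e}$, the input $x_*$ is seen once and $x_\circ$ is not seen. Then $f_D(x_\circ)=y_*\sqrt{t/8}$ by (12). This covers $n=1$. In the noise free case $f_D(x_\circ)\ge0$ always, so the squared bias is $\gtrsim y_*^2t/n\asymp a$. ∎

### 5.1 Kernels defined by networks

The constructions were suggested by span programs for graph connectivity [1]. Take a finite set of nodes $\zeta$ with masses $\pi[\zeta]>0$ and a root $o$ of mass one. Let $\mathcal H=L^2(\pi)$ and $v=\mathbf 1_o$. Each input $x$ assigns symmetric conductances $c_x(\zeta,\zeta')\ge0$ with
$$\sum_{\zeta'}c_x(\zeta,\zeta')\le\tfrac12\pi[\zeta].\tag{13}$$
The output $f(x)$ has one coordinate $\sqrt{c_x(\zeta,\zeta')}\,(f[\zeta]-f[\zeta'])$ for each edge. By (13), $\|K_x\|\le1$.

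Let $\mathcal C$ be the component of $o$ in the graph of edges that receive positive conductance from the sample.

**Lemma 10.** *For every filter of scale $t$, the vector $\psi=\varphi(S_D)v$ vanishes outside $\mathcal C$ and satisfies*
$$\sum_{\zeta\in\mathcal C}\pi[\zeta]\psi[\zeta]=1,\qquad\langle\psi,S_D\psi\rangle\le\frac1t,\qquad\|\psi\|\le1.$$

*Proof.* Functions supported on $\mathcal C$ form an invariant subspace of $S_D$, and $S_D\mathbf 1_{\mathcal C}=0$. Hence $\langle\psi,\mathbf 1_{\mathcal C}\rangle=\langle v,\mathbf 1_{\mathcal C}\rangle=1$. The inequalities follow from the definition of a filter. ∎

Thus $\psi$ spreads over $\mathcal C$ and drops to zero across its boundary. A new input detects this drop. We want $\mathcal C$ to have bounded mass, small resistance and a large boundary.

In the examples, $k$ is an integer larger than a suitable absolute constant. Each example gives $\|\psi\|_\rho^2\gtrsim k/n$ for all filters, with probability at least $\frac14$.

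**Example 1.** *Assume $k\le c\min\{t,n\}$. This example has at most $e^{Ck\log k}$ outputs.*

Let $s=\min\{n,k^2\}$, and take an alphabet of $s^3$ letters. With probability $s/n$ the input is a uniform letter, and otherwise $K_x=0$. The nodes are the sets $A$ of at most $k$ letters, the root is $\emptyset$, and
$$\pi[A]=p_{|A|}\Big/\binom{s}{|A|},\qquad p_0=1,\quad p_h=(kh)^{-1/2}\ \ (1\le h\le k).$$
The letter $x$ joins every $A\ni x$ to $A\setminus\{x\}$ with conductance $\pi[A]/2$. These edges are disjoint, and $\pi$ decreases with $|A|$ because $k\le s/2$. So (13) holds.

Let $j$ be the number of letters in the sample. If $s=n$, then $j=s$. Otherwise, Chebyshev's inequality gives $|j-s|\le2s/k$ with probability at least $\frac34$. A letter is repeated with probability at most $\frac1{2s}$. Assume that $|j-s|\le2s/k$ and that no letter is repeated.

Then $\mathcal C$ consists of the sets of at most $k$ observed letters. Its $h$-th level has mass
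$$q_h=p_h\prod_{i<h}\Big(1+\frac{j-s}{s-i}\Big)\asymp p_h,$$
since each factor is within $4/k$ of one. By symmetry, $\psi$ takes a single value $\psi_h$ on this level. Lemma 10 reads
$$\sum_{h=0}^kq_h\psi_h=1,\qquad\frac12\sum_{h=1}^khq_h(\psi_h-\psi_{h-1})^2\le\frac1t.$$

We have $\sum q_h\lesssim1$ and $\sum_{h\ge1}(hq_h)^{-1}\lesssim k$. Therefore $\max\psi_h\gtrsim1$, while the Cauchy–Schwarz inequality gives $\max\psi_h-\min\psi_h\lesssim\sqrt{k/t}$. For $c$ small, every $\psi_h$ is $\gtrsim1$.

A new input is an unobserved letter $x$ with probability at least $\frac s{2n}$. For such a letter,
$$\|\psi(x)\|^2=\sum_{h=1}^k\binom{j}{h-1}\frac{p_h\psi_{h-1}^2}{2\binom sh}=\sum_{h=1}^k\frac{hq_h\psi_{h-1}^2}{2(j-h+1)}\gtrsim\frac ks.$$
Hence $\|\psi\|_\rho^2\gtrsim k/n$.

**Example 2.** *Assume $k\le c\min\{\sqrt t,n\}$. This example has at most $e^{Ck}$ outputs.*

We replace the large alphabet by a branching structure. The estimates use the martingale of a directed polymer on a tree [3] and the energy of flows [7].

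Take the binary tree of depth $k$. For a vertex $u$, let $|u|$ be its depth and $u^-$ its parent. Let $P_u$ be the path to $u$, including $u$ but not the root. An input $x$ is a random set of non-root vertices. It contains each of them independently with probability $p$, where $(1-p)^n=\frac12$. Thus $\frac1{2n}\le p\le\frac1n$. The union $\Omega$ of the $n$ inputs contains each vertex independently with probability $\frac12$.

The nodes are the pairs $(u,A)$ with $A\subseteq P_u$. Except for $o=(\text{root},\emptyset)$, they have mass $3^{-|u|}/k$. The input $x$ switches on two kinds of edges:

- It joins $(u^-,A)$ to $(u,A)$, for every $A\subseteq P_{u^-}$, with conductance $\pi[u,A]/12$.
- It joins $(u,A)$ to $(u,A\triangle\{w\})$, for every $w\in x\cap P_u$, with conductance $\pi[u,A]/(4|x\cap P_u|)$.

Then (13) holds, and $\mathcal C=\{(u,A):A\subseteq\Omega\}$. Let $\mathcal C_\ell$ be the part of $\mathcal C$ with $|u|=\ell$, and put
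$$Y_\ell=3^{-\ell}|\mathcal C_\ell|=3^{-\ell}\sum_{|u|=\ell}2^{|\Omega\cap P_u|},\qquad M_\ell=3^{-\ell}\sum_{\zeta\in\mathcal C_\ell}\psi[\zeta].$$

*Mass.* The sequence $Y_\ell$ is a martingale with $Y_0=1$. Splitting at the root gives $\mathbf EY_\ell^2=\frac59\mathbf EY_{\ell-1}^2+\frac12$, so $\mathbf EY_\ell^2\le\frac98$. By Kolmogorov's inequality, all $Y_\ell$ lie in $[\frac12,\frac32]$ with probability at least $\frac12$.

*Resistance.* Send a flow of size $3^{-\ell}$ from $o$ to each $(u',A')\in\mathcal C_\ell$. At each $u\in P_{u'}$, it takes the edge of the first kind into $(u,A'\cap P_{u^-})$. If $u\in A'$, it then takes the edge that adds $u$.

For a given $u$, at most $2^{|\Omega\cap P_{u^-}|}$ edges of each kind are used. Those of the first kind carry at most $2\cdot3^{-|u|}Y^{(u)}$, and those of the second kind carry $3^{-|u|}Y^{(u)}$. Here $Y^{(u)}$ is a copy of $Y_{\ell-|u|}$ that depends only on the strict descendants of $u$.

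The resistances of these edges, that is, the reciprocals of their total conductances in the sample, are at most $12k3^{|u|}$ and $4k3^{|u|}N_u$ respectively, where
$$N_u=\sum_{i=1}^n\mathbf 1_{\{u\in x_i\}}|x_i\cap P_u|.$$
By independence,
$$\mathbf E\big[2^{|\Omega\cap P_{u^-}|}N_u\big]\le np\big(1+\tfrac43kp\big)\big(\tfrac32\big)^{|u|-1}\le3\big(\tfrac32\big)^{|u|-1}.$$
So the energy $F_\ell$ of the flow, the sum of resistance times squared flow, satisfies
$$\mathbf EF_\ell\le\sum_{h=1}^\ell2^h\big(\tfrac32\big)^{h-1}k3^{-h}(48+12)\cdot\tfrac98\le45k^2.$$

Telescoping along the routes and using Lemma 10 gives $|M_\ell-Y_\ell\psi[o]|\le\sqrt{F_\ell/t}$. For $c$ small, Markov's inequality shows that
$$\epsilon:=\frac1k\sum_{\ell=1}^k\sqrt{F_\ell/t}\le\frac1{22}$$
with probability at least $\frac78$. Lemma 10 also gives $\psi[o]+\frac1k\sum_{\ell=1}^kM_\ell=1$. On the two events above, it follows that $\psi[o]\ge\frac25(1-\epsilon)$. With $\mathcal C^+=\bigcup_{\ell>k/2}\mathcal C_\ell$, we obtain
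$$\sum_{\mathcal C^+}\pi\psi=\frac1k\sum_{\ell>k/2}M_\ell\ge\frac{\psi[o]}4-\epsilon\ge\frac1{20}.\tag{14}$$

*Boundary.* A node $(u,A)\in\mathcal C$ has $\alpha=|P_u\setminus\Omega|$ edges that leave $\mathcal C$. By Jensen's inequality, a new input gives each of them mean conductance at least $\frac{\pi[u,A]}4\cdot\frac p{1+kp}\ge\frac{\pi[u,A]}{16n}$. Hence
$$\|\psi\|_\rho^2\ge\frac1{16n}\sum_{\mathcal C^+}\pi\alpha\psi^2.$$

Weighting by $2^{|\Omega\cap P_u|}$ turns $\alpha$ into a $\mathrm{Bin}(|u|,\frac13)$ variable. Therefore
$$\mathbf E\sum_{\mathcal C^+}\frac{\pi}{1+\alpha}\le\frac1k\sum_{k/2<\ell\le k}\frac3{\ell+1}\le\frac6k,$$
and the sum is at most $48/k$ with probability at least $\frac78$. Then (14) and the Cauchy–Schwarz inequality give $\sum_{\mathcal C^+}\pi(1+\alpha)\psi^2\gtrsim k$. Since $\|\psi\|\le1$ and $k$ is large, $\|\psi\|_\rho^2\gtrsim k/n$. The three events hold together with probability at least $\frac14$.

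**Example 3.** *Assume $k\le c\log\min\{t,n\}$. This example has one output and is not a network.*

Let $b=2^k$, $\mathcal H=\mathbb R^b$, $v=\mathbf 1/\sqrt b$ and $g_i=e_i-\mathbf 1/b$. Input $i$ has $K_i=g_i+v/b$ and probability $p$, where $(1-p)^n=\frac1{2b}$. Then $\|K_i\|\le1$, $\sum_iK_i=v$, $p\asymp k/n$ and $bp\le1$.

By Bonferroni's inequality, exactly one input $i$ is unobserved with probability at least $b\big(\frac1{2b}-\frac b{4b^2}\big)=\frac14$. In that case $g_i+v\in\ker S_D$. Since $\varphi\ge0$,
$$\langle v,\psi\rangle\ge\frac{\langle v,g_i+v\rangle^2}{\|g_i+v\|^2}\ge\frac12.$$
It follows that
$$\psi(i)=\langle v,\psi\rangle-\sum_{l\ne i}\psi(l)\ge\tfrac12-\sqrt{b/t}\ge\tfrac14,$$
so $\|\psi\|_\rho^2\ge p/16$.

*Proof of Theorem 3.* If $\Lambda_d^-$ is below an absolute constant, take $\mathcal H=\mathbb R$ and one input with $K_x=1$ and probability $\frac1{2n}$. It is unobserved with probability at least $\frac12$.

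Otherwise let $k=\lfloor c'\Lambda_d^-\rfloor$ with $c'$ a small absolute constant. There are three cases.

- If $\log d>\sqrt t$, then $k\log k\lesssim c'\log d$, and Example 1 applies.
- If $\log d\le\sqrt t$ and $d\ge\nu$, then $\Lambda_d\lesssim\min\{n,\log d\}$, and Example 2 applies.
- If $\log d\le\sqrt t$ and $d<\nu$, then $\Lambda_d\lesssim\log\nu$, and Example 3 applies. ∎

*Proof of Corollary 4.* For the upper bound, let $\lambda\to0$ in Theorem 8 with $f=f^*$, noting that $(1+t)Q(f^*)\le\mu$. For the lower bound, use Theorem 3 with $t$ large.

Now let $d=\infty$. The error is $-\psi$, where $\psi$ is the projection of $f^*$ onto $\ker S_D$. Put $\beta=\mathbf E\|\psi\|^2=\langle f^*,\mathbf E\psi\rangle\le\|\mathbf E\psi\|$. The variance is at most
$$\mathbf E\|\psi-\mathbf E\psi\|^2\le\beta-\beta^2\le\tfrac14.$$
The squared bias is at most $2/n$ by Theorem 8.

For the matching example, let the input be uniform on $M$ letters. The nodes are the sets of at most $n$ letters. The empty set and the $n$-sets have mass one, and all other sets have mass $\epsilon\le1$. The letter $x$ joins every $A\ni x$ to $A\setminus\{x\}$ with conductance $\epsilon/2$. In addition, it outputs $f[A]$ for every $n$-set $A\not\ni x$. These nodes lie on no edge of $x$, so still $\|K_x\|\le1$.

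Take $f^*=v$. If the observed letters are distinct, the only $n$-set in $\mathcal C$ contains all of them. Hence $S_D\mathbf 1_{\mathcal C}=0$ and $\psi=\mathbf 1_{\mathcal C}/\pi[\mathcal C]$. Every unobserved letter then gives squared error at least $(2+2^n\epsilon)^{-2}$. Let $\epsilon\to0$ and $M\to\infty$. ∎

## 6 Conclusions and discussions

The leave one out factor $(1+t)^2$ is the true order of the worst case for ridge regression when $t\le n$ and the number of outputs is unrestricted. One of its two factors affects the bias and survives averaging. The other affects only the variance, is divided by the number of machines, and requires exponentially many outputs.

The examples depend on $n$ and $\lambda$, as is usual for worst case lower bounds. They concern $\lambda n<1$ and do not affect the optimal rates of [11], which are obtained with $\lambda n\ge1$. The networks also couple the outputs strongly. For a kernel of the form $K_0(x,x')I$ with $K_0$ scalar, the problem splits into scalar problems and the bound for $d=1$ applies.

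Two questions remain. The first is the exact order of $\mathcal R_d$ when $\sqrt t<\log d<\nu\log(e\nu)$. Example 1 uses $t$ efficiently and Example 2 uses $d$ efficiently, and we do not know whether one construction can do both. The second is a full analogue of Theorem 1 for distributed BCKRR with $r\le2$. For that algorithm, Theorem 3 gives only the noise free lower bound on one machine with $r=\frac12$.
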